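# The Limits of One-Shot Peer Trust for Hypothesis Testing with Eavesdropping Malicious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many malicious robots a Fusion Center (FC) can withstand in binary hypothesis testing when every link supplies one stochastic trust value and the robots report their values of one another. Only $n$ of the $N$ robots are legitimate. The others collude and overhear all legitimate reports, but do not see the FC's own trust values. The trust distributions are fixed and known, the FC's values are independent, and different observers are independent. The values held by a single robot may be dependent. In this model the largest tolerable network has size $N=e^{\Theta(\sqrt n)}$. Below this limit, a quasi-polynomial algorithm identifies every legitimate robot with high probability. Above it, an algebraic attack makes every decision rule asymptotically no better than guessing. For one-sided binary trust values that accept a malicious robot with probability $1/q$, with $q$ a prime power, the limit is exactly $N=q^{(1+o(1))\sqrt{2n}}$. If all links are independent, we determine $\log N$ up to a factor $O(\sqrt{\log n})$. Finally, with independent links, no FC and no secret trust values, we find the exact critical proportion of malicious robots for Byzantine agreement. It is $\Lambda/(1+\Lambda)>1/2$, where $\Lambda$ is the largest likelihood ratio of a trust value.

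## I. Introduction

Consider a team of robots that sense an event and report to a *Fusion Center* (FC), which must decide whether the event occurred. If the FC sees only the measurements, a malicious majority can make them useless [3]. Physical evidence about a sender, such as a wireless fingerprint [4], offers a way around this barrier. Cavorsi, Akgün, Yemini, Goldsmith and Gil [1], [2] model this evidence as one stochastic *trust value* per robot, and show that it can help even when most robots are malicious. Their malicious robots act independently, and their Two Stage Approach reverts to the prior beyond a critical malicious proportion. A Sybil attacker, however, creates identities cheaply, coordinates them, and listens before it speaks. This leads to our question: *how large an attack of this kind can any decision rule survive with one trust value per link?*

Several lines of work use agents' opinions of one another. Resilient consensus [5] accumulates a stream of trust observations. Crowd vetting [6] shares opinions among neighbors, using a number of observation rounds that depends on the ratio of malicious to legitimate robots. Corruption detection [7], [8] assumes a truthful majority. Steinhardt, Valiant and Charikar [9] use a manager's own ratings to make use of a reliable minority, and our FC's trust values play a similar role. In the related semi-random planted clique model, one verified vertex cannot identify a clique of size $o(\sqrt N)$ [10]. Byzantine agreement has also been studied with possibly erroneous predictions of who is faulty [19], [20].

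We let the robots forward their trust values to the FC, which keeps its own values secret. Let $D$ be the Kullback–Leibler divergence between the trust distributions of legitimate and malicious robots, and let $\Lambda$ be their largest likelihood ratio. We assume that observers are independent and that the FC's values are independent. We allow the values held by one robot to be dependent, as they may be when it compares the fingerprints of different senders. For fixed $\varepsilon>0$ and $n$ legitimate robots, with $n\to\infty$, we prove the following.

1. If $\log N\le(1-\varepsilon)D\sqrt{2n}$, the FC identifies the legitimate robots exactly with high probability, against every attack (Theorem 1).
2. If $\log N\ge(1+\varepsilon)\sqrt{2nD\log q}$, where $q\ge\Lambda$ is a prime power, no rule beats guessing asymptotically in the worst case. If all links are independent, the same holds for $\log N\ge(1+\varepsilon)\sqrt{6Dn\log n}$ (Theorem 2).
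3. Suppose that all links are independent, there is no FC, and the adversary sees every trust value. Then the critical malicious proportion for Byzantine agreement is exactly $\Lambda/(1+\Lambda)$ (Theorem 3).

Thus $\Theta(\log^2N)$ legitimate robots are necessary and sufficient in our main model. An FC that receives no peer reports needs $\Omega(\sqrt N)$. The third result shows that any informative trust value, however weak, raises the classical agreement threshold of $1/3$ [17] to more than $1/2$.

Our algorithm lists the sets of robots that vouch for exactly themselves. The sampling argument that bounds the number of such communities by $N^{O(\log N)}$ is due to Arora et al. [11] and Balcan et al. [12], and [12] gives examples with $N^{\Omega(\log N)}$ of them. We refine the count by an entropy argument to obtain the leading constant.

Our attack uses the symmetric-matrix identity behind Blom's key distribution [14], which is closely related to the consistency check in verifiable secret sharing [15]. Rubinstein [13] used low-degree polynomials to build hard instances of community detection. From Steinhardt [10] we take the strategy of hiding overlapping algebraic cliques behind a random-looking cut and bounding the discrepancy in $\chi^2$. We also use a truncated second moment as in [16], and the scenario argument of [18].

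## II. Problem Formulation

The robots are indexed by $\mathcal N=\{1,\dots,N\}$. An unknown set $\mathcal L$ of $n$ robots is legitimate, and the rest are malicious. The event is $\Xi\in\{0,1\}$, with a fixed prior. Logarithms are natural.

**Definition 1 (Trust value).** Let $p_0\ne p_1$ be fixed, known distributions on a finite set $\mathcal A$, with $p_0(a)>0$ for all $a$. A trust value about robot $j$ has law $p_1$ if $j\in\mathcal L$ and law $p_0$ otherwise. We write
$$\lambda(a)=\frac{p_1(a)}{p_0(a)},\qquad \Lambda=\max_a\lambda(a)>1,\qquad D=\mathbb E_{p_1}\log\lambda>0 .$$
The FC holds one trust value $\alpha_j$ about each robot $j$.

**Definition 2 (Legitimate robot).** Robot $i\in\mathcal L$ has a measurement $Y_i\in\{0,1\}$ and a *row* $X_i=(X_{ij})_{j\in\mathcal N}$ containing one trust value about each robot. It draws $X_{ii}$ from $p_1$ itself. It sends $(Y_i,X_i)$ to the FC. Given $\Xi=h$, the legitimate measurements are i.i.d. with a fixed, known law $P_h$, where $P_0\neq P_1$.

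**Assumption 1.** The variables $\alpha_1,\dots,\alpha_N$, the rows $X_i$ for $i\in\mathcal L$, and the tuple $(\Xi,(Y_i)_{i\in\mathcal L})$ are mutually independent. Each row may have any joint law with the marginals of Definition 1, and this law is unknown to the FC.

We say that there are *independent links* in the special case where the entries within each legitimate row are also independent.

**Definition 3 (Malicious robots).** One computationally unbounded adversary controls all malicious robots. It knows $\mathcal L$, which is fixed before any values are drawn, and it knows the row laws. After seeing $\Xi$ and all legitimate messages, it chooses a message $(Y_i,X_i)$ for every malicious robot. It does not see $\boldsymbol\alpha=(\alpha_j)_j$.

### A. The objective of the FC

The FC decides on $\Xi$ from $\boldsymbol\alpha$ and the $N$ messages. Let $P^*(n,N)$ be the smallest error probability that a possibly randomized rule can guarantee over all sets $\mathcal L$ of size $n$, all row laws and all attacks. Let $P^*_{\rm ind}(n,N)$ be the same quantity for independent links.

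There are two benchmarks. The *Oracle* knows $\mathcal L$ and applies the likelihood ratio test to the legitimate measurements, with error $P_{\rm or}(n)\to0$. Guessing from the prior has error $P_{\rm guess}=\min_h\Pr(\Xi=h)$.

**Problem 1.** Find how fast $N$ may grow with $n$ while $P^*(n,N)\to0$.

This problem relies on a trusted party that holds a secret. Our second problem removes both. The robots communicate in synchronous rounds over authenticated point-to-point links, without signatures. A malicious robot may send different messages to different recipients. In *Byzantine agreement*, each robot has an input bit. All legitimate robots must output the same bit, and it must equal their input if they all have the same input.

**Problem 2.** Assume independent links, no FC, and an adversary that sees all trust values. Find the largest proportion of malicious robots for which Byzantine agreement is possible with probability tending to one.

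## III. Approach

Sections III-A and III-B give the algorithm and the attack for Problem 1. Section III-C solves Problem 2. Constants never depend on $n$, $N$ or the attack.

### A. Consistent Set Algorithm

The FC uses the reports to list candidates for $\mathcal L$, and then uses $\boldsymbol\alpha$ to choose among them.

Fix $\eta\in(0,D/4)$ and put $D'=D-4\eta$. We use the bounded score
$$\ell(a)=\log\big(e^{-\eta}\lambda(a)+1-e^{-\eta}\big),\qquad \beta=\max_a|\ell(a)| .$$
By its definition and Jensen's inequality,
$$\mathbb E_{p_0}e^{\ell}=1,\qquad \mathbb E_{p_0}\ell<0,\qquad \mathbb E_{p_1}\ell\ge D-\eta. \tag{1}$$
Put $\gamma=\|p_1-p_0\|_1/4$ and fix $0<\delta\le\min\{\gamma,\eta e^{-\beta}\}$.

For a nonempty set $S\subseteq\mathcal N$, let $\pi_{S,j}$ be the empirical distribution of the reports $(X_{ij})_{i\in S}$ about robot $j$. We call $S$ *consistent* if
$$\|\pi_{S,j}-p_1\|_1\le\delta\ \text{ for all } j\in S,\qquad \|\pi_{S,j}-p_0\|_1\le\delta\ \text{ for all } j\notin S .$$

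**Lemma 1.** *(i) The set $\mathcal L$ is consistent with probability at least $1-2|\mathcal A|Ne^{-2n\delta^2/|\mathcal A|^2}$.*

*(ii) Distinct consistent sets $S,S'$ satisfy $|S\triangle S'|\ge\gamma\max\{|S|,|S'|\}$.*

*Proof.* The $n$ legitimate reports about any one robot are i.i.d. So (i) follows from Hoeffding's inequality [21] and a union bound over robots and symbols.

For (ii), take $j\in S\triangle S'$. Then $\|\pi_{S,j}-\pi_{S',j}\|_1\ge4\gamma-2\delta\ge2\gamma$. This distance is at most the $\ell_1$ distance between the uniform distributions on $S$ and $S'$, which is at most $2|S\triangle S'|/\max\{|S|,|S'|\}$. ∎

A consistent set can be recovered from a sample of its members. For a sequence $U=(u_1,\dots,u_s)$ of robots, define
$$B(U)=\Big\{j\in\mathcal N:\ \sum_{r=1}^s\ell(X_{u_rj})\ge s(D-3\eta)\Big\}.$$
Fix the reports and a consistent set $S$, and draw $u_1,\dots,u_s$ independently and uniformly from $S$. By (1) and the choice of $\delta$, we have $\mathbb E\,\ell(X_{u_1j})\ge D-2\eta$ for $j\in S$, and $\mathbb E\,e^{\ell(X_{u_1j})}\le e^\eta$ for $j\notin S$. Put $c_0=\min\{\eta^2/(2\beta^2),D'\}$. The inequalities of Hoeffding and Markov give
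$$\begin{aligned}\Pr(j\notin B(U))&\le e^{-c_0s}&&\text{for } j\in S,\\ \Pr(j\in B(U))&\le e^{-D's}\le e^{-c_0s}&&\text{for } j\notin S.\end{aligned}\tag{2}$$
In particular, for sequences of length $s^*=\lceil2\log N/c_0\rceil$,
$$\Pr(B(U)\ne S)\le1/N. \tag{3}$$

This bounds the number of consistent sets by $N^{s^*}$. The next lemma improves the bound by using the fact that each sampled member makes the next one cheaper to describe.

**Lemma 2.** *There is a constant $C$ such that the following holds for every matrix of reports and every set $\mathcal L$ of size $n$. The number of consistent sets $S$ with $|S|=n$ and $|S\setminus\mathcal L|=d$ is at most*
$$N^C\exp\Big(\frac dn\cdot\frac{\log^2N}{2D'}\Big).$$
*The number of consistent sets of all sizes is at most $N^C\exp(\log^2N/(2D'))$.*

*Proof.* Let $\mathcal F$ be the first family, which we may assume is nonempty. Draw $S$ uniformly from $\mathcal F$. Then draw $u_1,u_2,\dots$ independently and uniformly from $S$. Write $U_s=(u_1,\dots,u_s)$ and $B_s=B(U_s)$.

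Since $|\mathcal F|\le2^N$, Fano's inequality and (3) give $H(S\mid U_{s^*})\le2\log2$. Hence
$$\log|\mathcal F|\le2\log2+\sum_{s=0}^{s^*-1}I(S;u_{s+1}\mid U_s). \tag{4}$$

Let $Q_s$ be the equal mixture of the uniform distributions on $\mathcal L$, on $B_s$ and on $\mathcal N$. The middle component is arbitrary if $B_s$ is empty. Since $Q_s$ depends only on $U_s$,
$$I(S;u_{s+1}\mid U_s)\le\mathbb E\log\frac1{|S|\,Q_s(u_{s+1})}.$$
Use the first component for $u\in\mathcal L$, the second for $u\in B_s\setminus\mathcal L$, and the third otherwise. This gives
$$\log\frac1{|S|\,Q_s(u)}\le\log3+\mathbf 1\{u\notin\mathcal L\}\log(1+|B_s\setminus S|)+\mathbf 1\{u\notin B_s\}\log N .$$
Given $S$, the event $u_{s+1}\notin\mathcal L$ has probability $d/n$ and is independent of $U_s$. Jensen's inequality and (2) therefore yield
$$I(S;u_{s+1}\mid U_s)\le\log6+\frac dn(\log N-D's)_++e^{-c_0s}\log N .$$
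Insert this into (4), and use $s^*=O(\log N)$ and
$$\sum_{s\ge0}(\log N-D's)_+\le\log N+\frac{\log^2N}{2D'} .$$
This proves the first claim. For the second, let $\mathcal F$ contain all consistent sets, omit $\mathcal L$ from the mixture, and replace $d/n$ by $1$. ∎

> **Algorithm 1: Consistent Set Algorithm**
>
> *Input:* the messages, $\boldsymbol\alpha$, the parameters $\eta,\delta$, and optionally $n$.
> *Output:* an estimate $\hat{\mathcal L}$ and a decision on $\Xi$.
>
> 1. Compute $B(U)$ for every $U\in\mathcal N^{s^*}$, and keep the consistent sets.
> 2. If $n$ is given, discard the sets whose size is not $n$.
> 3. Let $\hat{\mathcal L}$ maximize $\sum_{j\in S}\ell(\alpha_j)$ over the remaining sets $S$. If none remain, let $\hat{\mathcal L}=\emptyset$.
> 4. Apply the Oracle's test to $(Y_i)_{i\in\hat{\mathcal L}}$.

By (3), step 1 finds every consistent set. The running time is $N^{O(\log N)}$.

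**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. There are $\eta,\delta,c,c'>0$ such that the following holds for all large $n$, all row laws and all attacks. Suppose that either*

*(a) $n$ is given and $\log N\le(1-\varepsilon)D\sqrt{2n}$, or*

*(b) $n$ is not given and $\log N\le c'\sqrt n$.*

*Then Algorithm 1 returns $\hat{\mathcal L}=\mathcal L$ with probability at least $1-e^{-cn}$. In particular, its probability of error is at most $P_{\rm or}(n)+e^{-cn}$.*

*Proof.* Choose $\eta$ so small that $(1-\varepsilon)^2D^2/D'\le D-3\eta$. By Lemma 1(i), $\mathcal L$ is consistent except with probability $e^{-\Omega(n)}$. Condition on any reports for which it is consistent. The candidate sets are now fixed, and $\boldsymbol\alpha$ still has its original product law. Write $W(T)=\sum_{j\in T}\ell(\alpha_j)$.

(a) Let $S\ne\mathcal L$ be a candidate, and put $d=|S\setminus\mathcal L|=|\mathcal L\setminus S|$. Lemma 1(ii) gives $d\ge\gamma n/2$. It suffices to show that all such candidates satisfy
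$$W(S\setminus\mathcal L)<d(D-2\eta)\le W(\mathcal L\setminus S). \tag{5}$$

By (1) and Markov's inequality, the left inequality fails for a given $S$ with probability at most $e^{-d(D-2\eta)}$. By Lemma 2, there are at most $N^Ce^{d(D-3\eta)}$ candidates for each $d$. The total failure probability is therefore at most $nN^Ce^{-\eta\gamma n/2}=e^{-\Omega(n)}$.

For the right inequality, set
$$\theta=\frac{\eta\gamma}{2(1+\beta+D)},\qquad r=\Big\lceil\frac{\log(1/\theta)}{c_0}\Big\rceil .$$
There are at most $N^r=e^{o(n)}$ sets of the form $T=\mathcal L\setminus B(U)$ with $U\in\mathcal N^r$. By Hoeffding's inequality, all of them satisfy $W(T)\ge|T|(D-\eta)-\theta n$, except with probability $e^{-\Omega(n)}$.

By (2), a uniformly random $U\in S^r$ has $\mathbb E|(B(U)\triangle S)\cap\mathcal L|\le\theta n$. So one of these sets $T$ differs from $\mathcal L\setminus S$ in at most $\theta n$ elements. It follows that
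$$W(\mathcal L\setminus S)\ge d(D-\eta)-\theta n(1+\beta+D)\ge d(D-2\eta),$$
which completes the proof of (5).

(b) For a candidate $S\neq\mathcal L$, the difference $W(S)-W(\mathcal L)$ is a sum of $|S\triangle\mathcal L|\ge\gamma n$ independent bounded terms. By (1), their means are at most a negative constant. Hence $\Pr(W(S)\ge W(\mathcal L))\le e^{-c_1n}$ for a constant $c_1>0$. By Lemma 2, there are at most $e^{c_1n/2}$ candidates when $c'$ is small and $n$ is large. A union bound finishes the proof. ∎

The FC can be dispensed with if every legitimate robot holds a second, secret vector of trust values distributed like $\boldsymbol\alpha$. Each robot then runs Algorithm 1 on the messages that it receives. Under the hypotheses of Theorem 1, they all find $\mathcal L$ in one round with probability at least $1-ne^{-cn}$.

### B. Symmetric Matrix Attack

A malicious set of size $n$ looks legitimate in $\boldsymbol\alpha$ with probability about $e^{-nD}$. The adversary therefore needs more than $e^{nD}$ convincing decoys. We fit this many decoys into a much smaller population by letting them overlap.

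Let $q\ge\Lambda$ be a prime power, let $k\ge2$, and let $\mathcal G\subseteq\mathbb F_q^k$ be nonempty. A *label* is a pair $(g,z)\in\mathcal G\times\mathbb F_q^k$. Labels $(g,z)$ and $(g',z')$ are *compatible* if $g^\top z'=g'^\top z$.

For a symmetric matrix $Z\in\mathbb F_q^{k\times k}$, put
$$C_Z=\{(g,Zg):g\in\mathcal G\}.$$
This set contains a fraction $q^{-k}$ of all labels. Since $Z$ is symmetric,
$$(g,Zg)\text{ is compatible with }(g',Zg'+e)\iff g^\top e=0. \tag{6}$$
In particular, the labels in $C_Z$ are pairwise compatible. Because $q\geq\Lambda$, the function $p_*=(qp_0-p_1)/(q-1)$ is a distribution, and
$$\tfrac1q\,p_1+\big(1-\tfrac1q\big)p_*=p_0. \tag{7}$$

*a) Generating messages from labels.* Suppose that $N\ge2N_0$, where $N_0=nq^k$. Choose disjoint blocks $V_0,V_1\subseteq\mathcal N$ of size $N_0$ uniformly at random. Robots outside the blocks send a fixed message. Each robot $i\in V_h$ has a label. Given the labels, all message entries are drawn independently as follows:

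- $Y_i\sim P_h$;
- for $j\in V_h$, $X_{ij}\sim p_1$ if the labels of $i$ and $j$ are compatible, and $X_{ij}\sim p_*$ otherwise;
- for $j\notin V_h$, $X_{ij}\sim p_0$.

*b) Three experiments.* In the null experiment $\mathbb Q$, all labels are independent and uniform, and the $\alpha_j$ are i.i.d. with law $p_0$.

In the planted experiment $\mathbb P_h$, for $h\in\{0,1\}$, we draw a uniform symmetric matrix $Z$ and a uniform $n$-subset $\mathcal L\subseteq V_h$. The labels are then independent. They are uniform on $C_Z$ for robots in $\mathcal L$, uniform off $C_Z$ for robots in $V_h\setminus\mathcal L$, and uniform on all labels for robots in $V_{1-h}$. Finally, the $\alpha_j$ are drawn independently according to Definition 1.

We first show that the FC cannot distinguish these experiments. For a matrix $\Delta$, let $\rho(\Delta)$ be the fraction of $g\in\mathcal G$ with $\Delta g=0$. The parameters $q,k,\mathcal G$ may depend on $n$.

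**Lemma 3.** *Fix $\eta>0$. Suppose that $q^k\ge n^2$ and that a uniform symmetric matrix $\Delta$ satisfies*
$$\Pr\big(\rho(\Delta)>n^{-2}\big)\le e^{-n(D+2\eta)}. \tag{8}$$
*Then, for each $h$, the laws of the FC's observations under $\mathbb P_h$ and $\mathbb Q$ have total variation distance $o(1)$ as $n\to\infty$.*

*Proof.* The messages are generated from the blocks and labels by the same rule in all experiments. It therefore suffices to fix the blocks and compare the laws of the labels and $\boldsymbol\alpha$.

Let $S_Z$ be the set of robots in $V_h$ whose labels lie in $C_Z$, and let $b=\mathbb Q(|S_Z|=n)$. Given $Z$, the planted labels have the null law conditioned on $|S_Z|=n$. So the likelihood ratio is $R=\mathbb E_ZR_Z$, where
$$R_Z=b^{-1}\mathbf 1\{|S_Z|=n\}\prod_{j\in S_Z}\lambda(\alpha_j).$$

We use Le Cam's bound [22], which says that $\mathrm{Bin}(m,p)$ is within total variation distance $mp^2$ of $\mathrm{Poisson}(mp)$. Under $\mathbb Q$ we have $|S_Z|\sim\mathrm{Bin}(nq^k,q^{-k})$. Stirling's formula then gives $b=(1+o(1))(2\pi n)^{-1/2}$.

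Let $R'_Z$ equal $R_Z$ when $\prod_{j\in S_Z}\lambda(\alpha_j)\le e^{n(D+\eta)}$, and zero otherwise. Put $R'=\mathbb E_ZR'_Z$. The law of large numbers under $p_1$ gives $\mathbb E_{\mathbb Q}R'\to1$.

To bound the second moment, draw $Z,Z'$ independently and put $\rho=\rho(Z-Z')$. We always have $\mathbb E_{\mathbb Q}R'_ZR'_{Z'}\le b^{-1}e^{n(D+\eta)}$. By (8), the pairs with $\rho>n^{-2}$ thus contribute $o(1)$.

Now fix a pair with $\rho\le n^{-2}$ and condition on $|S_Z|=n$. The variables
$$J=|S_Z\cap S_{Z'}|\sim\mathrm{Bin}(n,\rho),\qquad J'=|S_{Z'}\setminus S_Z|\sim\mathrm{Bin}\Big(n(q^k-1),\frac{1-\rho}{q^k-1}\Big)$$
are independent. The law of $J'$ is within $O(1/n)$ of $\mathrm{Poisson}(n(1-\rho))$. Hence all its point probabilities are at most $(1+o(1))b$, uniformly over these pairs. Since $\mathbb E_{p_0}\lambda=1$ and $\mathbb E_{p_0}\lambda^2\le\Lambda$,
$$\mathbb E_{\mathbb Q}R_ZR_{Z'}\le b^{-1}\,\mathbb E\big[\Lambda^J\mathbf 1\{J'=n-J\}\big]\le(1+o(1))(1+\rho\Lambda)^n=1+o(1).$$

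Thus $\mathbb E_{\mathbb Q}(R')^2\le1+o(1)$, so $R'\to1$ in $L^2(\mathbb Q)$. Also $R\ge R'$ and $\mathbb E_{\mathbb Q}(R-R')\to0$. We conclude that $\mathbb E_{\mathbb Q}|R-1|\to0$. ∎

The adversary cannot choose the realized legitimate rows, so we must check that the planted experiment gives them an admissible law. For independent links this requires the next lemma, which is proved in the Appendix.

**Lemma 4.** *Let $q\in[n^3,2n^3]$ be prime, let $2\le k\le n$, and let*
$$\mathcal G=\{(1,x,\dots,x^{k-1}):x\in\mathbb F_q\}.$$
*Under $\mathbb P_h$, given $\mathcal L$ and the blocks, the joint law of the legitimate rows is within total variation distance $o(1)$ of their law under independent links.*

**Theorem 2.** *Fix $\varepsilon>0$ and let $n\to\infty$.*

*(a) Let $q\ge\Lambda$ be a fixed prime power. If $\log N\ge(1+\varepsilon)\sqrt{2nD\log q}$, then $P^*(n,N)\to P_{\rm guess}$.*

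*(b) If $\log N\ge(1+\varepsilon)\sqrt{6Dn\log n}$, then $P^*_{\rm ind}(n,N)\to P_{\rm guess}$.*

*Proof.* In case (a), take $\mathcal G=\mathbb F_q^k$. In case (b), take $q$ and $\mathcal G$ as in Lemma 4. In both cases set
$$k=\Big\lceil\sqrt{2n(D+3\eta)/\log q}\,\Big\rceil .$$
Then $\log(2N_0)=(1+o(1))\sqrt{2n(D+3\eta)\log q}$. For a small enough fixed $\eta$ and large $n$, we therefore have $N\ge2N_0$, $q^k\geq n^2$ and $2\le k\le n$. The number of symmetric matrices is at least $q^{k^2/2}\ge e^{n(D+3\eta)}$.

We check (8). In case (a), $\rho(\Delta)=q^{-\operatorname{rank}\Delta}$. So $\rho(\Delta)>n^{-2}$ forces the rank to be at most $r=\lfloor2\log_qn\rfloor$. Such a matrix is the product of a $k\times r$ matrix and an $r\times k$ matrix, so there are at most $q^{2kr}\le n^{4k}=e^{o(n)}$ of them.

In case (b), a nonzero row of $\Delta$ defines a nonzero polynomial with fewer than $k$ roots. Hence $\rho(\Delta)\le k/q\le n^{-2}$ for every $\Delta\neq0$. Thus (8) holds in both cases.

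By Lemma 3, every rule has error at least $P_{\rm guess}-o(1)$ when its observations come from $\mathbb P_\Xi$. It remains to realize $\mathbb P_\Xi$ by an attack. We may choose $\mathcal L$ and the row laws at random, independently of $\Xi$, because worst-case error is at least average error.

(a) In $\mathbb P_\Xi$, write the label of $j\in V_\Xi$ as $(g_j,Zg_j+e_j)$. Then $e_j=0$ exactly when $j\in\mathcal L$. The triple $E=(\mathcal L,V_\Xi,(e_j)_j)$ is independent of $\Xi$.

Given $E$, the vectors $g_i$ for $i\in\mathcal L$ are independent and uniform. By (6), row $i$ depends only on $g_i$ and its own sampling noise. So the legitimate rows are independent of one another, of $\Xi$ and of the measurements. Their entries on $\mathcal L$ have law $p_1$, and their entries outside $V_\Xi$ have law $p_0$. For $j\in V_\Xi\setminus\mathcal L$ we have $\Pr(g_i^\top e_j=0)=1/q$, so $X_{ij}$ has law exactly $p_0$ by (7).

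Each value of $E$ therefore specifies row laws allowed by Assumption 1. The adversary draws its messages from their conditional law in $\mathbb P_\Xi$, given $\Xi$, $E$ and the legitimate messages. Since $\boldsymbol\alpha$ is independent of all these variables given $\mathcal L$, this reproduces $\mathbb P_\Xi$ exactly.

(b) The legitimate rows now have independent entries. The adversary draws its messages from their conditional law in $\mathbb P_\Xi$, given $\Xi$, $\mathcal L$, $V_\Xi$ and the legitimate messages. It acts arbitrarily where this law is undefined. By Lemma 4, the FC's observations are within total variation distance $o(1)$ of their law under $\mathbb P_\Xi$. ∎

The two theorems have the same constant for a natural family of trust values.

**Corollary 2.1.** *Let $\mathcal A=\{0,1\}$, $p_1(1)=1$ and $p_0(1)=1/q$, where $q$ is a prime power. Under Assumption 1, for every fixed $\varepsilon\in(0,1)$,*
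$$P^*(n,N)\to\begin{cases}0&\text{if } N\le q^{(1-\varepsilon)\sqrt{2n}},\\ P_{\rm guess}&\text{if } N\ge q^{(1+\varepsilon)\sqrt{2n}}.\end{cases}$$

*Proof.* Here $\Lambda=q$ and $D=\log q$. Apply Theorems 1(a) and 2(a). ∎

The attack does not require knowledge of $\Xi$, since the adversary can compute the Oracle's decision from what it overhears. If it learns the legitimate rows and measurements at the outset, the attack also defeats every interactive protocol. Each malicious robot follows the protocol using its fabricated data, so the final decision is again a randomized function of the observations considered above.

For comparison, suppose that the robots report only measurements. Use the same two-block experiments without labels, now with $N_0=\lfloor N/2\rfloor$. For independent uniform $n$-subsets $\mathcal L,\mathcal L'$ of a block, the second moment of the likelihood ratio is at most
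$$\mathbb E\Lambda^{|\mathcal L\cap\mathcal L'|}\le(1+\Lambda n/N_0)^n,$$
by the comparison of sampling with and without replacement [21, Theorem 4]. This tends to $1$ when $N/n^2\to\infty$. Without peer reports, the FC therefore cannot withstand more than order $n^2$ malicious robots.

### C. Agreement Without a Secret

We now turn to Problem 2. An adversary that sees a robot's row can build a decoy from the malicious robots that this robot happens to trust. We show that this is the only obstruction.

> **Algorithm 2: One-Round Agreement, at robot $i$**
>
> *Input:* the row $X_i$, an input bit, a bound $\bar m$ on the malicious proportion, and $\delta$.
> *Output:* an estimate $\hat{\mathcal L}_i$ and a bit.
>
> 1. Send the row and the input bit to every robot. Replace missing or malformed incoming messages by a default.
> 2. Accept a set $S$ if $i\in S$, $|S|\ge(1-\bar m)N$, $S$ is consistent, and for every $u\in S$ the empirical distribution of $(X_{uj})_{j\in S}$ is within $\ell_1$ distance $\delta$ of $p_1$.
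> 3. Let $\hat{\mathcal L}_i$ be any accepted set, or $\{i\}$ if there is none. Output the majority of its input bits, breaking ties toward $0$.

**Theorem 3.** *Consider Problem 2 with at most $\bar mN$ malicious robots, where $\bar m\in(0,1)$ is fixed and $N\to\infty$.*

*(a) If $\bar m<\Lambda/(1+\Lambda)$ and $\delta$ is a small enough constant, then with probability $1-o(1)$ every legitimate robot running Algorithm 2 obtains $\hat{\mathcal L}_i=\mathcal L$. Hence the robots reach Byzantine agreement. With their measurements as inputs, they can also all compute the Oracle's decision.*

*(b) If $\bar m>\Lambda/(1+\Lambda)$, every randomized protocol for Byzantine agreement, with any number of rounds, has worst-case failure probability at least $1/3-o(1)$.*

*Proof.* (a) Choose $a^*$ with $\lambda(a^*)=\Lambda$. Then
$$\mu=(1-\bar m)p_1(a^*)-\bar mp_0(a^*)>0 .$$
Choose $\varphi:\mathcal A\to\mathbb R$ with $\mathbb E_{p_1}\varphi=1$ and $\mathbb E_{p_0}\varphi=0$. By Hoeffding's inequality and union bounds, the following hold with probability $1-o(1)$:

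- Every legitimate robot accepts $\mathcal L$.
- Each legitimate row equals $a^*$ on at most $(\bar mp_0(a^*)+\delta)N$ malicious robots.
- For a suitable constant $C$, all of the at most $4^N$ pairs $K\subseteq\mathcal L$, $T\subseteq\mathcal N$ satisfy
$$\Big|\sum_{u\in K}\sum_{j\in T}\varphi(X_{uj})-|K|\,|T\cap\mathcal L|\Big|\le CN^{3/2}. \tag{9}$$

Suppose that a legitimate robot $i$ accepts $S$, and put $K=S\cap\mathcal L$. The implied constants below do not depend on $\delta$. Counting the occurrences of $a^*$ on $S$ in the row of $i$ gives
$$(p_1(a^*)-\delta)|S|\le|K|+(\bar mp_0(a^*)+\delta)N .$$
Thus $|K|\ge\mu N/2$ when $\delta\le\mu/4$.

The row condition in step 2 shows that the sum of $\varphi$ over $K\times S$ is at least $(1-O(\delta))|K||S|$. By (9), this sum is at most $|K|^2+CN^{3/2}$. Therefore $|S\setminus\mathcal L|=O(\delta N)$ for large $N$.

Next let $T=\mathcal L\setminus S$. Since $S$ is consistent, the sum of $\varphi$ over $S\times T$ is $O(\delta N|T|)$. By (9) and the bound on $|S\setminus\mathcal L|$, it is at least
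$$|K||T|-CN^{3/2}-O(\delta N|T|).$$
For small $\delta$ this forces $|T|=O(\sqrt N)$. Hence $|S\triangle\mathcal L|=O(\delta N)<\gamma|\mathcal L|$, and Lemma 1(ii) gives $S=\mathcal L$.

(b) Let $f$ be the protocol's worst-case failure probability. Draw $\mathcal L$ uniformly among the sets of size $n=\lceil(1-\bar m)N\rceil$, and draw distinct robots $v_0,v_1$ uniformly from it. Give $v_h$ the input $h$, and give the other legitimate robots input $0$.

For each $h\in\{0,1\}$, the adversary counts how often each symbol occurs in the row of $v_h$ on $\mathcal L\setminus\{v_h\}$. It then picks $A_h$ uniformly among the sets of malicious robots on which this row has the same counts. Such sets exist with probability $1-o(1)$, because $(1-\bar m)p_1(a)<\bar mp_0(a)$ for every $a$.

The adversary runs virtual copies of the robots in $A_h$. These copies have input $h$ and fresh rows drawn as if the legitimate set were $A_h\cup\{v_h\}$. They communicate only with one another and with $v_h$, and they treat all other robots as silent. The malicious robots send nothing else. A robot in $A_0\cap A_1$ runs two separate copies.

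Condition on $v_h$, its row and the counts. The set $\mathcal L\setminus\{v_h\}$ is then uniform among the subsets of $\mathcal N\setminus\{v_h\}$ with those counts, since the likelihood depends only on the counts. Whether $A_h$ exists is determined by the same conditioning. When it exists, it is uniform on the same family, by symmetry under permutations that preserve the row. Consequently, the law of $A_h\cup\{v_h\}$ and its rows is within $o(1)$ of the law of a uniformly random legitimate set and its rows.

An adversary facing that legitimate set can reproduce the execution. It samples $\mathcal L\setminus\{v_h\}$, the other virtual group and their data from the conditional law, and simulates them. It sends $v_h$ the messages of $\mathcal L\setminus\{v_h\}$, and sends nothing to $A_h$. This is possible because $\mathcal L$ is disjoint from $A_h$.

In this alternative execution all legitimate inputs equal $h$. So $v_h$ outputs $h$ with probability at least $1-f-o(1)$, there and in the original execution. Hence $v_0$ and $v_1$ disagree with probability at least $1-2f-o(1)$. This probability is at most $f$, which gives $f\ge1/3-o(1)$. ∎

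## IV. Numerical Values

We evaluate the bounds at the binary trust distributions measured in the hardware experiment of [1], namely $p_1(1)=0.8350$ and $p_0(1)=0.1691$. These give $D\approx1.067$ and $\Lambda\approx4.94$, so we may take $q=5$. The entries below are rounded asymptotic thresholds. They are not finite-sample guarantees or experimental results.

| Setting | Possible when | Impossible when |
|---|---|---|
| FC with secret values, Assumption 1 | $\log N\le1.50\sqrt n$ | $\log N\ge1.86\sqrt n$ |
| FC with secret values, independent links | $\log N\le1.50\sqrt n$ | $\log N\ge2.54\sqrt{n\log n}$ |
| Agreement without secrets, independent links | $\bar m\le0.831$ | $\bar m\ge0.832$ |

In the first setting, the required number of legitimate robots lies asymptotically between $0.29\log^2N$ and $0.44\log^2N$.

## V. Conclusion

Under Assumption 1, an FC that keeps its own trust values secret needs $\Theta(\log^2N)$ legitimate robots to defeat colluding malicious robots that overhear every report. The constant is exact for the one-sided trust values of Corollary 2.1. With independent links and no secrets, Byzantine agreement has critical malicious proportion $\Lambda/(1+\Lambda)$.

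We have not determined the constant for general trust distributions, and a factor of order $\sqrt{\log n}$ remains in $\log N$ for independent links. Our algorithms establish information-theoretic limits, and we do not claim that they run in polynomial time.

## Appendix

### A. Proof of Lemma 4

For $i\in\mathcal L$, write the first part of its label as $g_i=(1,x_i,\dots,x_i^{k-1})$. The $x_i$ are distinct except with probability at most $n^2/q=o(1)$. Condition on distinct values, and on $Z$.

The columns $(X_{ij})_{i\in\mathcal L}$ are now independent. They have exactly the required product law unless $j\in V_h\setminus\mathcal L$. By (6), each remaining column has the following law $\nu$. Draw $e$ uniformly from $\mathbb F_q^k\setminus\{0\}$, and then draw the entries independently, using $p_1$ for entry $i$ if $g_i^\top e=0$ and $p_*$ otherwise.

Put $\psi=\lambda-1$. Let $\xi_i=1$ if $g_i^\top e=0$, and $\xi_i=-1/(q-1)$ otherwise. Given $e$, entry $i$ has density $1+\xi_i\psi$ with respect to $p_0$. Since $\mathbb E_{p_0}\psi=0$ and $\mathbb E_{p_0}\psi^2\le\Lambda$, expanding the product of these densities gives
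$$\chi^2(\nu\,\|\,p_0^{\otimes n})\le\sum_{\emptyset\ne T\subseteq\mathcal L}\Lambda^{|T|}m_T^2,\qquad m_T=\mathbb E_e\prod_{i\in T}\xi_i. \tag{10}$$

Let $s=|T|\geq1$. We bound $m_T$ in two ways, using the fact that any $k$ of the $g_i$ are linearly independent.

First, let $\tilde m_T$ be the same average taken over all $e\in\mathbb F_q^k$, including zero. With $\omega$ a primitive complex $q$-th root of unity,
$$\xi_i=\frac1{q-1}\sum_{c\in\mathbb F_q\setminus\{0\}}\omega^{c\,g_i^\top e}.$$
Hence
$$\tilde m_T=(q-1)^{-s}\,\Big|\Big\{c\in(\mathbb F_q\setminus\{0\})^T:\ \sum_{i\in T}c_ig_i=0\Big\}\Big| .$$
The set on the right is empty for $s\le k$. For $s>k$ it has at most $(q-1)^{s-k}$ elements, because any $s-k$ coordinates determine the rest. Thus $0\le\tilde m_T\le(q-1)^{-k}$. Removing $e=0$ gives
$$m_T=\frac{q^k\tilde m_T-1}{q^k-1}\in\Big[-\frac1{q^k-1},\ \tilde m_T\Big],$$
so $|m_T|\le(q-1)^{-k}$.

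Second, a nonzero $e$ is orthogonal to fewer than $k$ of the $g_i$. Therefore $|m_T|\le(q-1)^{-(s-k)}$.

Substituting both bounds into (10), we obtain for large $n$
$$\chi^2(\nu\,\|\,p_0^{\otimes n})\le\sum_{s\ge1}(n\Lambda)^s(q-1)^{-2\max\{k,\,s-k\}}\le4\Big(\frac{n\Lambda}{q-1}\Big)^{2k}.$$
The last step holds because the terms at least double up to $s=2k$ and at least halve afterwards. Since $q\ge n^3$ and $k\ge2$,
$$N_0\,\chi^2(\nu\,\|\,p_0^{\otimes n})\le4n\Big(\frac{qn^2\Lambda^2}{(q-1)^2}\Big)^k\le4n\Big(\frac{4\Lambda^2}{n}\Big)^k\to0 .$$
There are fewer than $N_0$ columns with law $\nu$. Their joint $\chi^2$ divergence from the required product law is therefore at most $\exp\big(N_0\,\chi^2(\nu\|p_0^{\otimes n})\big)-1=o(1)$. The total variation distance then tends to zero as well. ∎
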